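# A Sharp Exponent for DC Decompositions of the Distance to Fractal Objects

Claude

*Autonomous unpublished manuscript*

Locating an object $S$ by difference of convex (DC) optimization requires a DC decomposition of a power $d_S^p$ of the distance to $S$. One always exists for $p\ge2$, and may fail to exist for $p<2$. For a compact set $S\subset\mathbb R^d$, let $\sigma(S)$ be the supremum of the ratio of Hausdorff dimension to affine dimension over the microsets of $S$, the limits of its rescaled subsets. For $1<p<2$, we prove that $d_T^p$ is DC for every microset $T$ if and only if $p>1+\sigma(S)$. In particular, this inequality implies that $d_S^p$ is DC. The converse holds for self-similar sets that satisfy the open set condition and contain no segment. For decompositions with scale-invariant bounds, it holds whenever no tangent set of $S$ is a union of parallel lines. We deduce iteration bounds for locating planar objects whose boundary is porous on lines, including the case $p=1$.

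*Key words:* DC functions; distance function; location of objects; self-similar sets; global optimization

*MSC subject classification:* Primary: 26B25; secondary: 28A80, 90B85, 90C26

## 1. Introduction

Many problems in Location Theory and computational metrology ask for the rigid motion that best positions a given object $S$ relative to a finite set of points. The objective is built from a power $d_S^p$ of the Euclidean distance to $S$, and it is usually multimodal. If $d_S^p$ is a difference of convex (DC) functions, so is the objective, and covering or branch-and-bound methods can certify global optimality. The scope of this approach therefore depends on knowing for which pairs $(S,p)$ the function $d_S^p$ is DC.

In Blanquero et al. [5], this location model is developed for general objects. It is shown there that $d_S^p$ is DC for every set when $p\ge2$, and counterexamples are given for each $1\le p<2$. Below the exponent 2, decompositions are obtained for convex sets, their complements and boundaries, certain circular arcs, and finite unions of these.

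In Pokorný and Zajíček [17, 18], the case $p=1$ is studied, and the closed planar sets with DC distance are characterized. These sets are very regular: their boundaries are locally covered by finitely many DC graphs.

For $1<p<2$ and subsets of the line, the question reduces to the convergence of $\sum\ell_n^{p-1}$ over the lengths of the gaps, a series going back to Besicovitch and Taylor [2]. We know of no corresponding criterion in higher dimension.

Here we show that the range $1<p<2$ is governed by the number

$$\sigma(S)=\sup_T\frac{\dim_HT}{\dim\operatorname{aff}T}, \tag{1}$$

where $T$ runs over the microsets of $S$ (defined in §2) with more than one point. Let $S\subset\mathbb R^d$ be compact and $1<p<2$. Our results are the following.

- The function $d_T^p$ is DC for all microsets $T$ of $S$ if and only if $p>1+\sigma(S)$ (Theorem 4.1). In particular, $d_S^p$ is then DC.
- If no tangent set of $S$ is a union of parallel lines, then $d_S^p$ has DC decompositions with scale-invariant bounds if and only if $p>1+\sigma(S)$ (Theorem 5.1).
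- If $S$ is self-similar, satisfies the open set condition and contains no segment, then $d_S^p$ is DC if and only if
$$p>1+\sup_\Pi\frac{\dim_H(S\cap\Pi)}{\dim\Pi},$$
where $\Pi$ runs over the affine subspaces of positive dimension (Theorem 5.2). For the sets of dimension $s$ in Examples 7.1 and 7.2, this reads $p>1+s/d$.

Some irregularity assumption is needed in the last two statements, since a segment has $\sigma=1$ and a convex distance function.

We give two applications. The first is an estimate, with sharp exponent, for the time that a martingale can spend near $S$ and its microsets. It is of the type studied by Krylov [15], but assumes no nondegeneracy. The second concerns the model of [5]. If the boundary of a compact planar object is porous on lines, an $\varepsilon$-optimal location for $p=1$ can be found in $O(\varepsilon^{-\theta})$ iterations of a covering algorithm for some $\theta<3$, even when $d_S$ is not DC.

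The necessity of the exponent comes from a volume comparison in each affine subspace. The main work is to show that there is no other obstruction, which requires a Lipschitz convex function with large Hessian in *all* directions near $S$. We obtain one direction at a time, by passing the corner locus of a piecewise linear convex function through prescribed points. That interpolation device comes from tropical geometry; see Richter-Gebert et al. [19], and Kalinin et al. [14] for its relation to the Monge–Ampère equation. The form of the answer, positivity tested by volumes in every dimension, recalls the criterion of Demailly and Păun [7], although we use nothing from that theory.

The remaining sections are organized as follows. Basic facts are collected in §2, and the convex functions just described are constructed in §3. The main theorem is proved in §4 and applied to particular classes of objects in §5. We treat the location model in §6 and give examples in §7.

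## 2. DC functions and microsets: basic properties

Throughout, $S\subset\mathbb R^d$ is nonempty and compact, $B(x,r)$ is a closed ball, and $B=B(0,1)$. A *$k$-plane* is an affine subspace of dimension $k$. We write $P_W$ for the orthogonal projection onto a subspace $W$, and $\mathcal H^t$ for Hausdorff measure without normalizing factor. The constants $C,c>0$ may change from line to line. They may depend on $S$ and on fixed parameters, but never on a scale or a microset.

**2.1. DC functions.** A locally DC function on $\mathbb R^d$ is DC (Hartman [12]). We also use three elementary facts, in which $u$ and $v$ are convex and $f=u-v$.

First, if $0\le f\le a$ on a convex set and $p\ge1$, then

$$f^p+pa^{p-1}v\quad\text{is convex there}, \tag{2}$$

as one sees by writing $t^p$ as the supremum of its tangent lines on $[0,a]$.

Second, if $\xi(x)\in\partial v(x)$, $\xi(y)\in\partial v(y)$ and $0\le\lambda\le1$, then

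$$f((1-\lambda)x+\lambda y)\le(1-\lambda)f(x)+\lambda f(y)+\tfrac14\langle\xi(x)-\xi(y),x-y\rangle. \tag{3}$$

Indeed, $u$ lies below its chord. By the two subgradient inequalities, $v$ falls below its own chord by at most $\lambda(1-\lambda)\langle\xi(x)-\xi(y),x-y\rangle$.

Third, a convex function on $\mathbb R^d$ that agrees with an $L$-Lipschitz function outside a compact set is $L$-Lipschitz, because its slope along each line is monotone.

Away from the boundary of $S$, a decomposition of $d_S^p$ follows from the usual semiconcavity argument.

**Lemma 2.1.** *Let $1\le p\le2$, $x\notin\operatorname{bd}S$ and $\rho=d_{\operatorname{bd}S}(x)$. On $B(x,\rho/2)$ one has $d_S^p=u-v$, with $u,v$ convex and $|u|,|v|\le3\rho^p$.*

*Proof.* If $x\in S$, take $u=v=0$. Otherwise $\rho=d_S(x)$, and each function $|\cdot-s|^p$, $s\in S$, has Hessian at most $p(\rho/2)^{p-2}I$ on the ball. Take $u(y)=\frac p2(\rho/2)^{p-2}|y-x|^2$. Then $v=u-d_S^p$ is a supremum of convex functions, and the bounds are immediate. □

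**2.2. Microsets.** Following Furstenberg [11], a *miniset* of $S$ is a nonempty compact subset of $B\cap(S-x)/r$. We allow all $x\in\mathbb R^d$ and $r>0$. A *microset* is a limit of minisets in the Hausdorff metric. The microsets form a compact family, and one of them is similar to $S$. The number $\sigma(S)\in[0,1]$ is defined by (1), with $\sup\emptyset=0$.

Every miniset $F\subset B\cap(T-x)/r$ of a microset $T$ is again a microset of $S$. To see this, let minisets $T_n$ lie within $r\varepsilon_n$ of $T$, where $\varepsilon_n\to0$. Take the points of $(T_n-x)/r$ within $\varepsilon_n$ of $F$ and divide them by $1+\varepsilon_n$. The resulting minisets converge to $F$.

The next lemma adapts to slices a compactness argument familiar from the theory of Assouad dimension (see Fraser [10, Chapter 5]).

**Lemma 2.2.** *Let $1\le k\le d$ and $t>0$. Assume that $\mathcal H^t(T)=0$ for every microset $T$ contained in a $k$-plane. Then there are $t'\in(0,t)$ and $C$ such that, for $0<\eta\le1$, every microset lying within $\eta$ of a $k$-plane is covered by at most $C\eta^{-t'}$ balls of radius $\eta$. In particular, microsets contained in $k$-planes have dimension at most $t'$.*

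*Proof.* Each microset contained in a $k$-plane has a finite cover by open balls whose radii satisfy $\sum r_i^t<1$. The same balls cover all nearby compact sets. By compactness, there are $\tau\in(0,1]$ and a finite list of such covers such that every microset within $\tau$ of a $k$-plane is covered by one of them. The radii in the list lie in some interval $[a,b]\subset(0,1)$. For some $t'\in(0,t)$, every cover in the list satisfies $\sum r_i^{t'}\le1$.

Let $T$ lie within $\eta$ of a $k$-plane. We may assume $\eta\le\tau$. Start with the cover $\{B\}$. If a ball $B(x,r)$ of the current cover meets $T$ and $r\ge\eta/\tau$, then $B\cap(T-x)/r$ is a microset within $\tau$ of a $k$-plane. Replace this ball by the corresponding rescaled cover, and discard the balls that miss $T$.

This operation does not increase $\sum r_i^{t'}$. After finitely many steps, all radii lie in $[a\eta/\tau,\eta/\tau)$. At most $(a\eta/\tau)^{-t'}$ balls remain, and each is covered by boundedly many balls of radius $\eta$. □

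We say that $S$ is *porous on lines* (compare Cohen [6]) if, for some $\nu\in(0,1]$,

$$\max_{[x,y]}d_S\ge\nu|x-y|\qquad\text{for all }x,y\in\mathbb R^d. \tag{4}$$

This property passes to all microsets, with the same $\nu$.

**Lemma 2.3.** *The following are equivalent: $\sigma(S)<1$; no microset contains a segment; $S$ is porous on lines.*

*Proof.* The first condition clearly implies the second. If (4) fails with $\nu=1/n$ on $[x_n,y_n]$, then any limit of the sets $B\cap(S-x_n)/(2|x_n-y_n|)$ contains a segment. So the second implies the third. Under (4), a microset contained in a $k$-plane has no Lebesgue density point in that plane. It is therefore $\mathcal H^k$-null, and Lemma 2.2 with $t=k$, for each $k$, gives $\sigma(S)<1$. □

## 3. Convex functions with large Hessian near a set

The aim of this section is the following result.

**Theorem 3.1.** *Let $0\le\gamma<1-\sigma(S)$. There is $C$ such that, for every microset $T$ and every $\delta\in(0,1]$, some smooth convex $C$-Lipschitz function $h$ on $\mathbb R^d$ satisfies*
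$$\nabla^2h(x)\succeq\delta^{-\gamma}I\qquad\text{whenever }d_T(x)\le\delta.$$

We first produce a single large eigenvalue near each of $N$ points, with no control over its direction. The first paragraph of the proof is the tropical interpolation argument mentioned in §1.

**Lemma 3.1.** *Given $x_1,\dots,x_N\in\mathbb R^k$ and $\eta>0$, there are a smooth convex 1-Lipschitz function $g$ on $\mathbb R^k$ and unit vectors $e_j$ such that*
$$\nabla^2g\succeq cN^{-1/k}\eta^{-1}e_je_j^\top\quad\text{on }B(x_j,2\eta),\qquad j=1,\dots,N,$$
*where $c>0$ depends only on $k$.*

*Proof.* Let $D=\lceil N^{1/k}\rceil$ and $\mathcal A=\{0,\dots,D\}^k$. Since $|\mathcal A|>N$, for each positive integer $n$ the linear system
$$\sum_{a\in\mathcal A}c_a(n)\exp(n\langle a,x_j\rangle)=0,\qquad j=1,\dots,N,$$
has a real solution with $\max_a|c_a(n)|=1$. Along a subsequence, $n^{-1}\log|c_a(n)|\to b_a\in[-\infty,0]$, and $\max_ab_a=0$. The function $G(x)=\max_a(b_a+\langle a,x\rangle)$ is convex and $D\sqrt k$-Lipschitz. At each $x_j$ the maximum is attained by two distinct indices $a,a'$, since otherwise one term of the $j$th equation would eventually exceed the sum of the others in absolute value.

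It follows that $G(x_j+y)+G(x_j-y)-2G(x_j)\ge|\langle a-a',y\rangle|$. By convexity, for almost every $y$,
$$\langle\nabla G(x_j+y)-\nabla G(x_j-y),y\rangle\ge|\langle a-a',y\rangle|.$$
Let $\mu$ be the distributional Hessian of $G$, which is a positive semidefinite matrix-valued measure. Put $M_j=\mu(B(x_j,\eta))$. Fix a smooth radial function $\zeta$, nonincreasing in the radius and supported in $B$, with $\zeta(0)=1$. Set $\zeta_\eta=\zeta(\cdot/\eta)$. Integrating by parts, pairing $y$ with $-y$, and using $|a-a'|\ge1$, we get
$$\operatorname{tr}M_j\ge\int\Big\langle\nabla G(x_j+y),\frac y{|y|}\Big\rangle|\nabla\zeta_\eta(y)|\,dy\ge c\eta^{k-1}.$$
Hence $M_j\succeq c\eta^{k-1}e_je_j^\top$ for some unit vector $e_j$.

Let $\psi$ be a fixed smooth, compactly supported probability density that is positive on $B(0,3)$. The convolution of $G$ with $\eta^{-k}\psi(\cdot/\eta)$ has Hessian at least $c\eta^{-k}M_j$ on $B(x_j,2\eta)$. Dividing it by $D\sqrt k$ gives $g$. □

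Next we apply this lemma in thin parallel slabs. The cutoffs that separate the slabs are expensive only in the directions of a prescribed subspace $W$, and the direction gained is orthogonal to $W$.

**Lemma 3.2.** *Let $\sigma(S)<\beta<1$. There is $C_1$ with the following property. Let $T$ be a microset, $W\ne\mathbb R^d$ a subspace, $0<\eta\le1$, and $Q=I+\eta^{-2}P_W$. Then there is a smooth function $\varphi$, supported in $B(0,5)$, such that $\nabla^2\varphi\succeq-C_1Q$ everywhere and, for each $z\in T$, there is a unit vector $e\perp W$ with*
$$\nabla^2\varphi\succeq-C_1Q+\eta^{\beta-1}ee^\top\quad\text{on }B(z,\eta).$$

*Proof.* Put $V=W^\perp$ and $k=\dim V$, and write $x=y+w$ with $y\in V$, $w\in W$. Choose a maximal $\eta$-separated subset $\{w_i\}$ of $P_WT$, and let
$$T_i=\{z\in T:|P_Wz-w_i|\le\eta\}.$$
These sets cover $T$, and each is a microset within $\eta$ of a $k$-plane. By Lemma 2.2 with $t=k\beta$, each $P_VT_i$ is covered by at most $C\eta^{-k\beta}$ balls of radius $\eta$ in $V$.

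Apply Lemma 3.1 to their centers and multiply by a constant. This gives smooth convex $C$-Lipschitz functions $g_i$ on $V$, normalized by $g_i(0)=0$. For each $z\in T_i$ there is a unit vector $e\in V$ such that $\nabla^2g_i\succeq\eta^{\beta-1}ee^\top$ within distance $\eta$ of $P_Vz$. We regard $g_i$ as a function of $x$ through $y$.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, equal to 1 on $B(0,2)$ and supported in $B(0,3)$. Define
$$\chi_i(x)=\chi(y)\,\chi\Big(\frac{w-w_i}\eta\Big),\qquad\varphi=\sum_i\chi_ig_i.$$
The supports lie in $B(0,5)$, and each point belongs to at most $7^d$ of them. For every vector $a$,
$$|\langle\nabla\chi_i,a\rangle|\le C\langle Qa,a\rangle^{1/2},\qquad|\langle\nabla^2\chi_i\,a,a\rangle|\le C\langle Qa,a\rangle.$$
Both $g_i$ and $\nabla g_i$ are bounded by $C$ on $\operatorname{supp}\chi_i$. The product rule therefore gives $\nabla^2(\chi_ig_i)\succeq\chi_i\nabla^2g_i-CQ$ there. Summing over $i$ proves both assertions, because $\chi_i=1$ on $B(z,\eta)$ when $z\in T_i$. □

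To count the directions obtained so far, we introduce a family of statements. For $0\le m\le d$ and $\gamma\ge0$, let $\mathcal P_m(\gamma)$ be the following.

> There is $C$ such that, for every microset $T$ and every $\delta\in(0,1]$, some smooth convex $C$-Lipschitz function $h$ has this property: for each $z\in T$ there is an $m$-dimensional subspace $W$ with $\nabla^2h\succeq\delta^{-\gamma}P_W$ on $B(z,\delta)$.

No regularity is required of the dependence of $W$ on $z$. The statement weakens when $m$ or $\gamma$ decreases, and $\mathcal P_0(\gamma)$ is trivially true. A multiple of $\sqrt{1+|x|^2}$ proves $\mathcal P_d(0)$. It also takes care of any range of $\delta$ bounded away from zero.

**Lemma 3.3.** *Let $\sigma(S)<\beta<1$, $0\le m<d$, $0\le a<b$ and $\theta=(b-a)/2$. If $\mathcal P_d(a)$ and $\mathcal P_m(b)$ hold, then so does*
$$\mathcal P_{m+1}(\gamma'),\qquad\gamma'=\frac{a+\theta(1-\beta)}{1+\theta}.$$

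*Proof.* Fix a microset $T$ and $\delta\le1/5$. Define $r\le1$ by $5\delta=r^{1+\theta}$. Put $\eta=r^\theta$ and $\rho=r/5$, so that $\delta=\eta\rho$. Let $\{x_l\}$ be a maximal $\rho$-separated subset of $T$.

Let $h_0$ be the sum of the two functions that the hypotheses provide at scale $r$. For each $l$ there is an $m$-dimensional subspace $W_l$ such that

$$\nabla^2h_0\succeq r^{-a}I+r^{-b}P_{W_l}=r^{-a}(I+\eta^{-2}P_{W_l})\quad\text{on }B(x_l,r). \tag{5}$$

Let $\varphi_l$ be given by Lemma 3.2 for the microset $B\cap(T-x_l)/\rho$, the subspace $W_l$ and the number $\eta$. Define
$$h(x)=(11^dC_1+1)h_0(x)+r^{-a}\rho^2\sum_l\varphi_l\Big(\frac{x-x_l}\rho\Big).$$
The $l$th perturbation is supported in $B(x_l,r)$, and by (5) its Hessian is at least $-C_1\nabla^2h_0$ there. Each point lies in at most $11^d$ of these balls. Thus $\nabla^2h\succeq\nabla^2h_0$, and $h$ is convex. Outside a compact set, $h$ is a fixed multiple of $h_0$. Its Lipschitz constant is therefore bounded independently of $T$ and $\delta$.

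Given $z\in T$, choose $l$ with $|z-x_l|\le\rho$. By the second assertion of Lemma 3.2 and by (5), there is a unit vector $e\perp W_l$ such that, on $B(z,\delta)$,
$$\nabla^2h\succeq\nabla^2h_0+r^{-a}\eta^{\beta-1}ee^\top\succeq r^{-a}\eta^{\beta-1}(P_{W_l}+ee^\top).$$
The last matrix in parentheses is a projection of rank $m+1$, and $r^{-a}\eta^{\beta-1}=(5\delta)^{-\gamma'}$. Hence $5^{\gamma'}h$ is the required function. □

*Proof of Theorem 3.1.* Let $\gamma_m$ be the supremum of those $\gamma$ for which $\mathcal P_m(\gamma)$ holds. Then
$$\infty=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_d\ge0.$$
We must show that $\gamma_d\ge1-\sigma(S)$. Suppose not, and choose $\beta>\sigma(S)$ with $\gamma_d<1-\beta$. Let $m$ be the largest index with $\gamma_m>\gamma_d$. Then $m<d$ and $\gamma_{m+1}=\gamma_d$.

Fix $b\in(\gamma_d,\gamma_m)$. Apply Lemma 3.3 with $a\uparrow\gamma_d$, or with $a=0$ if $\gamma_d=0$. With $\theta=(b-\gamma_d)/2>0$, we obtain
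$$\gamma_{m+1}\ge\frac{\gamma_d+\theta(1-\beta)}{1+\theta}>\gamma_d,$$
which is a contradiction. □

## 4. Distance to a set

Theorem 3.1 allows local decompositions to be joined across a singular set.

**Proposition 4.1.** *Let $1+\sigma(S)<p<2$ and $0<\kappa\le1/2$. Let $T$ be a microset, and let $f:\mathbb R^d\to\mathbb R$ vanish on $T$. Assume that, for each $x\notin T$, the restriction of $f$ to $B(x,\kappa d_T(x))$ is a difference of two convex functions bounded in absolute value by $A\,d_T(x)^p$. Then $f=f^+-f^-$ on $B(0,2)$, where $f^\pm$ are convex and $CA$-Lipschitz on $\mathbb R^d$. The constant $C$ depends only on $S$, $p$ and $\kappa$.*

*Proof.* Choose $\gamma$ with $2-p<\gamma<1-\sigma(S)$. Let $h_j$ be given by Theorem 3.1 for $\delta=2^{-j}$, with $h_j(0)=0$. Let $h_*$ be a multiple of $\sqrt{1+|x|^2}$ whose Hessian is at least $I$ on $B(0,4)$. The function
$$H=h_*+\sum_{j\ge0}2^{-j(\gamma+p-2)}h_j$$
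is convex and $C$-Lipschitz. Using the $j$th term where $2^{-j-1}<d_T\le2^{-j}$, and $h_*$ where $d_T>1$, we obtain, in the sense of measures,

$$\nabla^2H\succeq\tfrac12d_T^{p-2}I\quad\text{on }B(0,4)\setminus T. \tag{6}$$

Take a Whitney partition of unity $\{\chi_i\}$ on $\mathbb R^d\setminus T$ (Stein [21, Chapter VI], with the cubes subdivided according to $\kappa$). It is smooth, nonnegative and locally finite, and its supports have bounded overlap. For suitable points $x_i$, with $\rho_i=d_T(x_i)$, it satisfies
$$\operatorname{supp}\chi_i\subset B(x_i,\kappa\rho_i/2),\qquad|\nabla\chi_i|\le C\rho_i^{-1},\qquad|\nabla^2\chi_i|\le C\rho_i^{-2}.$$
On $\operatorname{supp}\chi_i$ we have $\frac34\rho_i\le d_T\le\frac54\rho_i$. Keep only the indices whose supports meet $B(0,2)$. These supports lie in $B(0,4)$.

Write $f=u_i-v_i$ on $B(x_i,\kappa\rho_i)$ as in the hypothesis. By convexity, $u_i$ and $v_i$ are $CA\rho_i^{p-1}$-Lipschitz near $\operatorname{supp}\chi_i$. The product rule gives, in the sense of distributions,
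$$\nabla^2(\chi_iu_i)\succeq-CA\rho_i^{p-2}\mathbf 1_{\operatorname{supp}\chi_i}I,$$
and likewise for $v_i$. For a large constant $C_2$, set
$$f^+=C_2AH+\sum_i\chi_iu_i,\qquad f^-=C_2AH+\sum_i\chi_iv_i.$$
If either sum is truncated to finitely many terms, the resulting function is convex, by (6) and the bounded overlap. It is also $CA$-Lipschitz, since it equals $C_2AH$ outside a compact set. Both properties pass to the pointwise limits $f^\pm$. Finally, $f^+-f^-=f$ on $B(0,2)\setminus T$, and both sides vanish on $T$. □

For the converse direction, call a map $\xi:T\to\mathbb R^d$ *$p$-monotone* if

$$\langle\xi(x)-\xi(y),x-y\rangle\ge|x-y|^p\qquad\text{for all }x,y\in T. \tag{7}$$

Suppose that $T$ is porous on lines with constant $\nu$, and that $d_T^p=u-v$ on a convex set $K$, with $u,v$ convex on $\mathbb R^d$. By (3) and (4),

$$\nu^{-p}\xi\ \text{ is $p$-monotone on }T\cap K\text{ for every selection }\xi\text{ of }\partial v. \tag{8}$$

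The next lemma uses a density argument of the kind found in endpoint forms of Sard's theorem (Bates [1]).

**Lemma 4.1.** *Let $1<p<2$. If a subset $T$ of a $k$-plane carries a $p$-monotone map, then $\mathcal H^{k(p-1)}(T)=0$.*

*Proof.* Put $\alpha=p-1$. Projecting $\xi$ onto the direction of the plane preserves (7), so we may work in $\mathbb R^k$. By (7), $\xi$ has an inverse $X$ satisfying $|X(a)-X(b)|\le|a-b|^{1/\alpha}$. Extend $X$ by continuity to the closure $E$ of $\xi(T)$. Then $T\subset X(E)$, and $X$ maps Lebesgue null sets to $\mathcal H^{k\alpha}$-null sets.

Fix $R>0$ and a positive integer $n$. Let $E_j$ consist of the points $a\in E\cap B(0,R)$ such that $d_E\le\rho/n$ on $B(a,\rho)$ for all $\rho\le1/j$. These compact sets increase with $j$, and their union contains every density point of $E$ in $B(0,R)$.

Let $a,b\in E_j$ with $\rho=|a-b|\le1/j$. Divide $[a,b]$ into $n$ equal parts, and move each division point to a nearest point of $E$. Consecutive points are then within $3\rho/n$, so
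$$|X(a)-X(b)|\le\varepsilon_n|a-b|^{1/\alpha},\qquad\varepsilon_n=n(3/n)^{1/\alpha}.$$
Hence $\mathcal H^{k\alpha}(X(E_j))\le\varepsilon_n^{k\alpha}\mathcal H^k(B(0,R))$. Letting $j\to\infty$ gives the same bound for $X(E\cap B(0,R))$. Since $\alpha<1$, we have $\varepsilon_n\to0$, and the lemma follows. □

We can now prove the main result.

**Theorem 4.1.** *Let $S\subset\mathbb R^d$ be nonempty and compact, and let $1<p<2$. The following are equivalent.*

(a) *$p>1+\sigma(S)$.*

(b) *There is $C$ such that, for every microset $T$, the function $d_T^p$ agrees on $B(0,2)$ with a difference of two convex $C$-Lipschitz functions on $\mathbb R^d$.*

(c) *For every microset $T$, the function $d_T^p$ is DC on $\mathbb R^d$.*

(d) *Every microset carries a $p$-monotone map.*

*In particular,* (a) *implies that $d_F^p$ is DC for every nonempty closed $F\subset S$.*

*Proof.* Lemma 2.1 and Proposition 4.1 give (a)⇒(b). Lemma 2.1 and Hartman's theorem give (b)⇒(c).

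Assume (c). We claim that no microset contains a segment. Otherwise, as in the counterexample of [5, §3], some microset $T$ lies on a line and has gaps of lengths $\ell_n=cn^{-1/(p-1)}$. Along that line, the derivative of $d_T^p$ has variation at least $\sum p(\ell_n/2)^{p-1}=\infty$ on a bounded interval. This contradicts (c). By Lemma 2.3, all microsets are porous on lines, and (8) gives (d).

Assume (d). By Lemma 4.1, we may apply Lemma 2.2 with $t=k(p-1)$ for each $k$. It provides $t_k<k(p-1)$ such that all microsets contained in $k$-planes have dimension at most $t_k$. Thus $\sigma(S)\le\max_kt_k/k<p-1$, which is (a).

The last assertion holds because $F$ is similar to a microset. □

The same exponent has a probabilistic meaning. For a continuous martingale $X$ in $\mathbb R^d$, let $\langle X\rangle$ be the sum of the quadratic variations of its coordinates.

**Corollary 4.1.** *Let $0<\gamma<1$. Then $\gamma<1-\sigma(S)$ if and only if there is $C$ such that*
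$$\mathbb E\int_0^\infty d_T(X_t)^{-\gamma}\,d\langle X\rangle_t\le C$$
*for every microset $T$ and every continuous martingale $X$ with values in $B(0,2)$.*

*Proof.* Let $\gamma<\gamma'<1-\sigma(S)$. Itô's formula, applied to the functions of Theorem 3.1, gives $\mathbb E\int\mathbf 1_{\{d_T(X)\le\delta\}}\,d\langle X\rangle\le C\delta^{\gamma'}$. Summing over dyadic $\delta$, and using $\mathbb E\langle X\rangle_\infty\le4$, proves the bound.

For the converse we use an extremal function, as in Pisier [16]. Let $\Phi(x)$ be the supremum of the expectation over martingales starting at $x$. One admissible choice is to run a Brownian motion along a segment until it reaches an endpoint, and then continue almost optimally. This shows that $\Phi$ is concave on $B(0,2)$. For $x,y\in T$ we have $d_T\le|x-y|$ on $[x,y]$, so it also shows that
$$\Phi\Big(\frac{x+y}2\Big)\ge\frac{\Phi(x)+\Phi(y)}2+\frac14|x-y|^{2-\gamma}.$$
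By (3), any selection of $\partial(-\Phi)$ is $(2-\gamma)$-monotone on $T$. Theorem 4.1 completes the proof. □

## 5. The exponent for particular objects

Theorem 4.1 concerns all microsets at once. We now give conditions under which the single function $d_S^p$ detects $\sigma(S)$, and then treat objects that have regular parts.

**5.1. Rough sets.** Consider the locally uniform limits of the functions $d_S(x_n+r_n\,\cdot)/r_n$, where $x_n\in S$ and $r_n\to0$. They are the distance functions of the *tangent sets* of $S$. We call $S$ *rough* if no such limit is constant on all lines of some direction. Equivalently, no tangent set is a union of parallel lines. A set that is porous on lines is rough, because the limits vanish at the origin and satisfy (4).

We call $d_S^p$ *uniformly DC* if there is $C$ such that, for all $x\in S$ and $r>0$, it agrees on $B(x,r)$ with a difference of two convex $Cr^{p-1}$-Lipschitz functions on $\mathbb R^d$. This is the bound dictated by scaling.

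**Lemma 5.1.** *Let $S$ be rough and $1<p<2$. If $d_S^p$ is DC, then $S$ contains no segment. If $d_S^p$ is uniformly DC, then $S$ is porous on lines.*

*Proof.* Suppose that either assertion fails. Then there are segments $I_n$, of lengths $\ell_n$ and unit directions $e_n$, with two properties. First, $d_S\le\ell_n/n^2$ on $I_n$. Second, $d_S^p=u_n-v_n$ within distance $\ell_n$ of $I_n$, where $u_n,v_n$ are convex and $C\ell_n^{p-1}$-Lipschitz on $\mathbb R^d$. For the first assertion one takes a fixed segment in $S$. In both cases the lengths are bounded, because $S$ is bounded.

Put $r_n=\ell_n/n$ and $R_n=n^{(2-p)/(2d)}$. The positive measure $\partial_{e_n}^2(u_n+v_n)$ has mass at most $C\ell_n^{p-1}(R_nr_n)^{d-1}$ in the tube of radius $R_nr_n$ about the line of $I_n$. This tube contains at least $\ell_n/(2R_nr_n)$ disjoint open balls of that radius centered on $I_n$. One of them, with center $y_n$, has mass at most $C\ell_n^{p-2}(R_nr_n)^d$.

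Let $D_n=d_S(y_n+r_n\,\cdot)/r_n$. On $\{|z|<R_n\}$, the total variation of $\partial_{e_n}^2(D_n^p)$ is at most
$$Cr_n^{2-p-d}\ell_n^{p-2}(R_nr_n)^d=Cn^{-(2-p)/2}.$$
Along a subsequence, $e_n\to e$ and $D_n\to D$ locally uniformly. Since $D_n(0)\le1/n$, the function $D$ is the distance to a tangent set. Moreover, $\partial_e^2(D^p)=0$. On each line of direction $e$, the function $D^p$ is thus affine and nonnegative, hence constant. This contradicts roughness. □

**Theorem 5.1.** *Let $S$ be rough and $1<p<2$. Then $d_S^p$ is uniformly DC if and only if $p>1+\sigma(S)$.*

*Proof.* If $x\in S$, the points of $B(x,r)$ have their nearest points in $S\cap B(x,2r)$. Sufficiency follows by applying Theorem 4.1(b) to $B\cap(S-x)/(2r)$ and rescaling.

Conversely, let $d_S^p$ be uniformly DC. By Lemma 5.1, $S$ is porous on lines. Given a miniset $T\subset B\cap(S-x)/r$, take a decomposition $u-v$ on a ball of radius $2r$ that is centered in $S$ and contains $B(x,r)$. Let $\xi$ be a selection of $\partial v$. By (8), the map $z\mapsto\nu^{-p}r^{1-p}\xi(x+rz)$ is $p$-monotone on $T$, and it is bounded independently of $T$.

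If minisets converge to a microset, the closures of the graphs of these maps have a convergent subsequence. The limit projects onto the microset, and any selection from it satisfies (7). Thus Theorem 4.1(d) holds. □

**5.2. Self-similar sets.** Let $S=\bigcup_{i=1}^m\omega_i(S)$, where the $\omega_i$ are contracting similarities and $S$ is not a point. The *open set condition* asks for a nonempty open set whose images under the $\omega_i$ are disjoint subsets of it. Under this condition $\dim_HS>0$, and the following holds for some $M$ (Hutchinson [13, §5.3]): for every ball $B(x,r)$, the set $S\cap B(x,r)$ is covered by at most $M$ similar copies of $S$ of diameter at most $r$.

**Theorem 5.2.** *Let $S$ be self-similar and satisfy the open set condition. Then*

$$\sigma(S)=\sup_\Pi\frac{\dim_H(S\cap\Pi)}{\dim\Pi}, \tag{9}$$

*where $\Pi$ runs over the affine subspaces of positive dimension. If $S$ contains no segment, then it is rough and $\sigma(S)<1$. Whenever $S$ is rough and $1\le p<2$,*
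$$d_S^p\text{ is DC}\iff p>1+\sigma(S).$$

*Proof.* Each miniset is covered by $M$ images of $S$ under similarities from a fixed bounded family. Passing to limits, each microset is covered by $M$ sets, each of which is a point or a similar copy of $S$. Conversely, each nonempty slice of $S$ is similar to a microset. This proves (9).

If a microset contains a segment, Baire's theorem shows that one of the covering copies does too. So if $S$ contains no segment, Lemma 2.3 shows that $\sigma(S)<1$ and that $S$ is porous on lines, hence rough.

In the final equivalence, sufficiency is contained in Theorem 4.1. Let $S$ be rough and $d_S^p$ be DC, first with $1<p<2$. By Lemma 5.1, $S$ contains no segment, so it is porous on lines. By (8) and Lemma 4.1, $\mathcal H^{k(p-1)}(S\cap\Pi)=0$ for every $k$-plane $\Pi$. The covering by similar copies transfers this to the microsets, and Lemma 2.2 gives $\sigma(S)<p-1$.

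Finally, if $d_S$ were DC, then (2) and Hartman's theorem would make $d_S^p$ DC for all $p\in(1,2)$. This would force $\sigma(S)=0$, whereas $\sigma(S)\ge(\dim_HS)/d>0$. □

**5.3. Other sets.** The regular parts of an object need not be counted in the exponent. The next result extends the rule for finite unions in [5, Proposition 5.10] to pieces that accumulate on a singular set.

**Proposition 5.1.** *Let $\Sigma\subset S$ be nonempty and compact, and let $1+\sigma(\Sigma)<p<2$. Assume that there is $m$ such that, for every $x\notin\Sigma$, the set $S$ agrees inside $B(x,d_\Sigma(x)/2)$ with a union of at most $m$ closed convex sets or boundaries of such sets. Then $d_S^p$ is DC.*

*Proof.* After a dilation, $S\subset B$. Let $x\notin\Sigma$ and $\rho=d_\Sigma(x)$. If $d_S(x)\ge\rho/10$, Lemma 2.1 decomposes $d_S^p$ on $B(x,\rho/20)$ with components bounded by $3\rho^p$.

Otherwise, on that ball, $d_S$ is the minimum of the distances to the sets in the hypothesis. Each of these is a difference of convex 2-Lipschitz functions. Indeed, for a closed convex $K\ne\mathbb R^d$, both $d_K$ and $d_K-d_{K^c}$ are convex and 1-Lipschitz, and $d_{\operatorname{bd}K}=2d_K-(d_K-d_{K^c})$. The identity
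$$\min_j(u_j-v_j)=\sum_ju_j-\max_j\Big(v_j+\sum_{i\ne j}u_i\Big)$$
then decomposes $d_S$ with $C$-Lipschitz components. After subtraction of a common constant, they are bounded by $C\rho$ on the ball. By (2), $d_S^p$ has components bounded by $C\rho^p$.

Proposition 4.1, applied to $\Sigma$ with $\kappa=1/20$, shows that $d_S^p$ is DC on $B(0,2)$. It is locally DC outside $B$ by Lemma 2.1, so Hartman's theorem applies. □

The choice $\Sigma=\operatorname{bd}S$ always satisfies the structural assumption. Hence $d_S^p$ is DC whenever $1+\sigma(\operatorname{bd}S)<p<2$.

## 6. The location model

We now take $d=2$ and consider the problem of [5]:

$$\min_{t\in\Gamma}F(t),\qquad F(t)=h^+\big((d_S^p(f_i(t)))_{i\in I^+}\big)-h^-\big((d_S^p(f_i(t)))_{i\in I^-}\big). \tag{10}$$

Here $\Gamma\subset\mathbb R^3$ is a polytope of translations and rotation angles, $I^\pm$ are finite index sets, and $h^\pm$ are gauges. The point $f_i(t)$ is the image of the $i$th demand point under the inverse of the motion $t$.

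Given $F=F^+-F^-$, the covering algorithm (Blanquero and Carrizosa [3]) starts from any $t_1\in\Gamma$. It takes $t_j$ to be a minimizer over $\Gamma$ of the minorant
$$\max_{i<j}\{F^+(t_i)+\langle\xi_i,t-t_i\rangle\}-F^-(t),\qquad\xi_i\in\partial F^+(t_i).$$
We stop when $F(t_j)$ exceeds the minimum of this minorant by at most $\varepsilon$.

Lipschitz continuity alone gives a bound of $O(\varepsilon^{-3})$ evaluations for (10). Bounds with half that exponent are known in least-squares registration (Dym and Kovalsky [9]). The following result improves on $\varepsilon^{-3}$ down to $p=1$.

**Proposition 6.1.** *Fix the data of (10). Assume that $\operatorname{bd}S$ is porous on lines, put $\sigma=\sigma(\operatorname{bd}S)<1$, and let $1\le p<2$ and $0<\varepsilon<1$.*

(i) *If $p>1+\sigma$, then $F$ has a DC decomposition for which the algorithm stops after $O(\varepsilon^{-3/2})$ iterations.*

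(ii) *If $p\le1+\sigma<q<2$, the algorithm applied to a DC approximation of $F$ finds an $\varepsilon$-optimal solution of (10) in $O(\varepsilon^{-3q/(2p)})$ iterations.*

*Proof.* We begin with a packing argument in the manner of Dudley [8]. Let $F^+$ be convex and $\Lambda$-Lipschitz near $\Gamma$, with $\Lambda\ge1$. If the algorithm does not stop at $t_j$, then for all $i<j$,
$$\langle\xi_j-\xi_i,t_j-t_i\rangle\ge F^+(t_j)-F^+(t_i)-\langle\xi_i,t_j-t_i\rangle>\varepsilon.$$
The points $t_j+\xi_j/\Lambda$ are therefore $2\sqrt{\varepsilon/\Lambda}$-separated in a fixed bounded subset of $\mathbb R^3$. So there are $O((\Lambda/\varepsilon)^{3/2})$ iterations.

After a dilation, $S$ and all the sets $f_i(\Gamma)$ lie in $B$. If $u$ is convex and $\Lambda$-Lipschitz, then $u(f_i(t))+C\Lambda|t|^2$ is convex. This holds because $u$ is a supremum of affine functions of slope at most $\Lambda$, and $f_i$ has bounded second derivatives. Also, for an $M$-Lipschitz gauge $h$ and convex $u_i,v_i$, the function $h((u_i-v_i)_i)+M\sum_i(u_i+v_i)$ is convex (Blanquero and Carrizosa [4]). Thus $\Lambda$-Lipschitz components for $d_S^p$, or for a function substituted for it, give $O(\Lambda)$-Lipschitz components for the objective.

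In case (i), Lemma 2.1 and Proposition 4.1, applied to $\operatorname{bd}S$, give $\Lambda=O(1)$.

In case (ii), replace $d_S^p$ by $\Psi=\max\{d_S^p-\delta^p,0\}$. This changes $F$ by $O(\delta^p)$. Let $\rho=d_{\operatorname{bd}S}(x)>0$. If $\rho<\delta/2$, then $\Psi=0$ on $B(x,\rho/2)$. Otherwise, with $u,v$ from Lemma 2.1, we have $\Psi=\max\{u-\delta^p,v\}-v$ on that ball, and both components are bounded by $C\rho^p\le C\delta^{p-q}\rho^q$. Proposition 4.1 with exponent $q$ gives $\Lambda=O(\delta^{p-q})$. Take $\delta^p=c\varepsilon$ with $c$ small, and use the tolerance $\varepsilon/2$. Then $\Lambda/\varepsilon=O(\varepsilon^{-q/p})$, as required. □

These bounds count iterations only. The decompositions are not in closed form, and we make no claim about the cost of evaluating them.

For $p=1$, the growth of $\Lambda$ obtained above has the best possible exponent in the following sense.

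**Proposition 6.2.** *Let $S\subset B\subset\mathbb R^d$ be self-similar, satisfy the open set condition and contain no segment. Let $\Lambda(\varepsilon)$ be the infimum of those $\Lambda$ for which $d_S$ is within $\varepsilon$, on $B(0,2)$, of a difference of convex $\Lambda$-Lipschitz functions. Then*
$$\limsup_{\varepsilon\to0}\frac{\log\Lambda(\varepsilon)}{\log(1/\varepsilon)}=\sigma(S).$$

*Proof.* The construction of $\Psi$ works in every dimension and gives $\Lambda(\varepsilon)=O(\varepsilon^{1-q})$ for all $q\in(1+\sigma(S),2)$.

Suppose that $\Lambda(\varepsilon)=O(\varepsilon^{-\beta})$, where $0\le\beta<\alpha<\sigma(S)$. Take approximations $u_j-v_j$ with error $2^{-j}$, and selections $\xi_j$ of $\partial v_j$ with $|\xi_j|\le C2^{j\beta}$. Given distinct $x,y\in S$, choose $j\ge1$ with $\nu|x-y|/8<2^{-j}\le\nu|x-y|/4$. By (3) and (4),
$$\langle\xi_j(x)-\xi_j(y),x-y\rangle\ge2\nu|x-y|.$$
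All the maps $\xi_j$ are monotone, so a multiple of the convergent series $\sum_j2^{-j\alpha}\xi_j$ is $(1+\alpha)$-monotone on $S$. Lemma 4.1 and (9) give $\sigma(S)\le\alpha$, a contradiction. □

## 7. Examples

In this section $p\ge1$. Recall that $d_S^p$ is always DC for $p\ge2$.

**Example 7.1.** Let $S\subset\mathbb R^2$ be generated by maps $\omega_i(x)=\lambda Ox+c_i$, where $O$ is a rotation by an irrational multiple of $\pi$ and the sets $\omega_i(S)$ are disjoint. Put $s=\dim_HS$. By Wu [22, Theorem 1.6], proved independently by Shmerkin [20], every line meets $S$ in dimension at most $\max\{0,s-1\}\le s/2$. The supremum in (9) is thus attained by the whole plane. Since $S$ is totally disconnected, $d_S^p$ is DC exactly when $p>1+s/2$.

**Example 7.2.** Take $m\ge2^d$ distinct points $c_i\in\mathbb R^d$ in general position, arbitrary orthogonal matrices $O_i$, and $\omega_i(x)=\lambda O_ix+c_i$. Let $K$ be a ball containing the $c_i$ in its interior. For small $\lambda$, the balls $\omega_i(K)$ are disjoint subsets of $K$, and a $k$-plane with $k<d$ meets at most $k+1$ of them. Such a plane then meets at most $(k+1)^n$ balls of the $n$th generation. Its intersection with $S$ has dimension at most
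$$\frac{\log(k+1)}{\log(1/\lambda)}\le\frac{ks}d,\qquad\text{where }s=\dim_HS=\frac{\log m}{\log(1/\lambda)}.$$
Hence $d_S^p$ is DC exactly when $p>1+s/d$.

**Example 7.3.** Let $E$ be the middle-third Cantor set and $S=E^j\times\{0\}^{d-j}$, with $1\le j\le d$. On any $k$-plane, the projection onto a suitable set of $k$ coordinates is bi-Lipschitz. So a slice by a $k$-plane has dimension at most $k\log2/\log3$, with equality for the first coordinate axis. For every $j$, the function $d_S^p$ is DC exactly when $p>1+\log2/\log3$. The formula $1+s/d$ therefore fails when $j<d$.

**Example 7.4.** The von Koch curve contains no segment and has dimension $\log4/\log3$. By Theorem 5.2, there is $p_*\in[1+\log2/\log3,\,2)$ such that the $p$th power of its distance function is DC exactly when $p>p_*$. We have not determined $p_*$. Although the distance itself is not DC, Proposition 6.1 solves the minisum problem for this curve in $O(\varepsilon^{-\theta})$ iterations for some $\theta<3$.

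**Example 7.5.** Let $\Sigma$ be a planar set as in Example 7.2, and let $J\subset K\setminus\Sigma$ be a finite union of segments. Let $S$ be the union of $\Sigma$, $J$ and the images of $J$ under all compositions of the $\omega_i$. Such a set models a branching network. Its pieces of generation $n$ lie in disjoint balls of radius comparable to $\lambda^n$, and their points are at distance comparable to $\lambda^n$ from $\Sigma$. Each ball $B(x,d_\Sigma(x)/2)$ therefore meets boundedly many segments. By Proposition 5.1, $d_S^p$ is DC for all $p>1+\frac12\dim_H\Sigma$, even though $\sigma(S)=1$.
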